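\documentclass{siamltex}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{algorithm,algorithmic}

\def\ii{\mathrm{i}}
\def\Re{\mathop{\rm Re}}
\def\Im{\mathop{\rm Im}}

\begin{document}
\title{A Backward Stable Method for Individual Coefficients of Characteristic Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We present a method that computes any coefficient of a monic polynomial from its $n$ complex roots in $O(nL^5)$ operations in working precision, where $u$ is the unit roundoff and $L=\lceil\log_2(1/u)\rceil$. Assume the standard floating point model without underflow or overflow, and $\eta\equiv C_0n^{7/2}L^3u\leq 1$ for an absolute constant $C_0$. Then the computed coefficient is exact after a relative change of at most $\eta$ in a single root, wherever the roots lie. Preceded by a backward stable eigenvalue solver, the method delivers each coefficient of the characteristic polynomial of an arbitrary matrix as the exact coefficient of a nearby matrix, which may depend on the coefficient.

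The method rests on a new inequality: some contour keeps the integrand in Cauchy's formula for a coefficient below $O(n^2)$ times the condition number of that coefficient. We also show that, under worst case rounding errors, the Summation Algorithm with any ordering of the roots, and interpolation on any circle about the origin, can lose a factor exponential in $n$ beyond the condition number.
\end{abstract}

\section{Introduction}
We give a backward stable method for the coefficients of the characteristic polynomial
$$p(z)\equiv\det(zI-A)=\prod_{j=1}^n(z-\lambda_j)=z^n+c_1z^{n-1}+\cdots+c_n$$
of a real or complex $n\times n$ matrix $A$. We set $c_0\equiv1$, and write $c_k(A)$ when the matrix matters.

Rehman and Ipsen \cite{RI} compare two methods for this problem: La Budde's method, and MATLAB's \texttt{poly}, which multiplies out computed eigenvalues. Both can be inaccurate, and \cite[\S 5.2]{RI} raises the question whether the instability of the former reflects ill conditioning of the coefficients. Behind this lies a more basic question. Can an efficient method, in working precision, compute every coefficient of every matrix as accurately as its condition number warrants?

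We show that it can, up to a factor polynomial in $n$ and $L\equiv\lceil\log_2(1/u)\rceil$, where $u$ is the unit roundoff. The method has two stages. The first is any backward stable eigenvalue solver. The second, which is the subject of this paper, obtains $c_k$ from the eigenvalues by integrating along a polygon adapted to them. Its accuracy is governed by
\begin{equation}\label{e_kappa}
\kappa_k\equiv\max_{1\leq j\leq n}\left|\lambda_j\frac{\partial c_k}{\partial\lambda_j}\right|.
\end{equation}
A relative change of size $u$ in one eigenvalue can move $c_k$ by $u\kappa_k$, so an error of this size is inherent in the data.

We assume the standard floating point model without underflow or overflow, and $\eta\equiv C_0n^{7/2}L^3u\leq1$, where $C_0$ is an absolute constant. There are three results.

First, the second stage computes $c_k$ in $O(nL^5)$ operations with an error of at most $\eta\kappa_k$, for arbitrary complex $\lambda_j$ (Theorem \ref{t_roots}). As a consequence, if the first stage returns the exact eigenvalues of $A+E_0$, then the computed coefficient equals
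$$c_k(A+E_k),\qquad\mbox{where}\quad \|E_k\|_2\leq\|E_0\|_2+\eta\,\|A+E_0\|_2$$
(Theorem \ref{t_matrix}). No higher order terms are neglected, and the conditioning of the eigenvalues plays no role. We know of no earlier working precision method with such a guarantee for all matrices.

Second, for nonzero roots and $1\leq k<n$ there is a contour around the origin on which $|p(z)/z^{n-k}|=O(n^2)\kappa_k$ (Theorem \ref{t_contour}). This inequality is the reason for the stability. It says that all cancellation in $c_k$ that is not due to ill conditioning can be removed by the choice of contour, up to a polynomial factor.

Third, the known remedies for \texttt{poly} do not suffice. For an explicit real polynomial, worst case rounding errors exceed $u\kappa_k$ by an exponential factor for every ordering of the roots, and for interpolation on every circle about the origin (Theorem \ref{t_lower}).

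The perturbation $E_k$ depends on $k$. Even correctly rounded coefficients need not belong to one nearby matrix: rounding the coefficients of $(z-\alpha)^n$ can move its roots by about $u^{1/n}|\alpha|$, while the eigenvalues of $\alpha I+E$ stay within $\|E\|_2$ of $\alpha$. Our results are theoretical. The constants are not optimized, and we report no implementation.

\subsubsection*{Overview}
We discuss earlier work in \S\ref{s_existing} and relate $\kappa_k$ to backward errors in \S\ref{s_cond}. The contour inequality is proved in \S\ref{s_contour}. The second stage and its running error bound appear in \S\ref{s_method}, and the overall bounds in \S\ref{s_overall}. The lower bounds are in \S\ref{s_example}. Throughout, $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change from line to line.

\section{Existing Numerical Methods}\label{s_existing}
The methods of Leverrier, Krylov and Hyman, and their numerical weaknesses, are surveyed in \cite[\S2]{RI}. We discuss the methods that are closer to ours.

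\subsection{The Summation Algorithm}
This algorithm, used by \texttt{poly}, multiplies the factors $z-\lambda_j$ together one at a time. Its error in $c_k$ is $O(nu)\,e_k(|\lambda_1|,\ldots,|\lambda_n|)$, where $e_k$ is the $k$th elementary symmetric function \cite{RI2}. Compensated arithmetic squares the factor $nu$, apart from a final rounding \cite{JGBY}. However, $e_k(|\lambda_1|,\ldots,|\lambda_n|)$ can be exponentially larger than $\kappa_k$. For $p(z)=z^n-1$ it equals $\binom nk$, whereas $\kappa_k=1$. Calvetti and Reichel \cite{CR} found that Leja ordering of the roots often improves the accuracy greatly. Expanding the product exactly avoids all errors, but requires word lengths that grow at least linearly with $n$.

\subsection{La Budde's Method}
This method applies a recursion to the leading principal submatrices of a Hessenberg form of $A$. Running error bounds are derived in \cite{RI} and combined there with the perturbation bounds of \cite{IR}. For diagonal matrices the method coincides with the Summation Algorithm \cite[\S4.1]{RI}, so the lower bound in \S\ref{s_example} applies to its complex version as well.

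\subsection{Cauchy Integrals}
Thomann \cite{Th} evaluates $p$ in product form on a circle and recovers the coefficients with an FFT. Bornemann \cite{Bo} studies the best radius for Taylor coefficients of analytic functions. The closest precursor of our algorithm is due to Bornemann and Wechslberger \cite{BW}, who choose the contour as a shortest enclosing walk in a weighted grid graph, and leave rigorous bounds to future work. We adopt their idea of searching a graph for the contour. What we add is the comparison with the conditioning in terms of the roots, a graph of nearly linear size that provably contains a good contour, and a complete error analysis.

Several other tools are borrowed. Part 1 of Lemma \ref{l_barrier} is a variant of Pommerenke's Markov inequality for continua \cite{Po}. Roy \cite{Ro} bounds the length of steepest descent paths by counting intersections with lines, and we use the same device to bound their winding. Lemma \ref{l_eval} is a tree code with multipole expansions \cite{BH,GR}. Lemma \ref{l_edge} uses a quadrature rule of Filon type, with moments computed by recursion as in \cite{Ga}.

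\section{Conditioning and Backward Errors}\label{s_cond}
Fix $k$ with $1\leq k\leq n$. Since $\partial p/\partial\lambda_j=-p(z)/(z-\lambda_j)$, synthetic division gives
\begin{equation}\label{e_b}
b_j\equiv-\lambda_j\frac{\partial c_k}{\partial\lambda_j}=\sum_{m=0}^{k-1}c_m\lambda_j^{k-m},\qquad \kappa_k=\max_j|b_j|.
\end{equation}
The absolute condition number of $c_k$ under relative changes in all roots is $\sum_j|b_j|$, which lies between $\kappa_k$ and $n\kappa_k$. Euler's identity for homogeneous functions gives $\sum_jb_j=-kc_k$, so that
\begin{equation}\label{e_euler}
|c_k|\leq n\kappa_k.
\end{equation}
A forward error that is small compared with $\kappa_k$ can be converted exactly into a backward error.

\begin{lemma}[Backward errors]\label{l_back}
Let $|\hat c-c_k|\leq\eta\kappa_k$.
\begin{enumerate}
\item There are $j$ and $\theta\in\mathbb C$ with $|\theta|\leq\eta$ such that replacing $\lambda_j$ by $\lambda_j(1+\theta)$ changes $c_k$ to $\hat c$.
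\item If $X$ has eigenvalues $\lambda_1,\ldots,\lambda_n$, then $\hat c=c_k(X+F)$ for a matrix $F$ of rank at most one with $\|F\|_2\leq\eta\|X\|_2$. If $\hat c$ is real, and $X$ is real, Hermitian, or both, then $F$ can be chosen likewise.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\kappa_k>0$. The coefficient $c_k$ is affine in $\lambda_j$, so the replacement in part 1 changes it to $c_k-\theta b_j$. Choose $j$ with $|b_j|=\kappa_k$ and solve for $\theta$.

The coefficient of $z^{n-k}$ in the adjugate of $zI-X$ is
$$B\equiv X^{k-1}+c_1X^{k-2}+\cdots+c_{k-1}I.$$
The determinant formula for rank one updates therefore gives $c_k(X+t\,xy^*)=c_k-t\,y^*Bx$. By (\ref{e_b}) the eigenvalues of $XB$ are the $b_j$, hence $\kappa_k\leq\|X\|_2\|B\|_2$. Choose unit vectors with $|y^*Bx|=\|B\|_2$ and solve for $t$. Then $|t|\leq\eta\|X\|_2$. If $X$ is real we can take $x$ and $y$ real, and if $X$ is Hermitian we can take $x=y$.
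\end{proof}

\section{Contours}\label{s_contour}
In this section $1\leq k<n$ and $|\lambda_1|\geq\cdots\geq|\lambda_n|>0$. The Laurent polynomial
$$P(z)\equiv\frac{p(z)}{z^{n-k}}=\sum_{m=0}^nc_mz^{k-m}$$
has a pole of order $n-k$ at $0$ and one of order $k$ at $\infty$. A \emph{loop} is a closed curve in $\mathbb C\setminus\{0\}$ with winding number one about $0$. For every piecewise smooth loop $\Gamma$,
\begin{equation}\label{e_cauchy}
c_k=\frac1{2\pi\ii}\oint_\Gamma P(z)\,\frac{dz}z.
\end{equation}
Our goal is to bound
$$M\equiv\inf_{\Gamma}\,\max_{z\in\Gamma}|P(z)|,$$
where $\Gamma$ ranges over all loops. Every path from $0$ to $\infty$ meets every loop. A path that avoids the roots shows that $M>0$.

We find in \S\ref{s_level} a saddle point at height $M$ from which paths ascend to both poles. In \S\ref{s_barrier} we derive estimates that keep these paths away from the roots. In \S\ref{s_bound} we integrate an identity involving the $b_j$ along them.

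\subsection{Level Sets}\label{s_level}
Call $t>0$ \emph{regular} if it is not the modulus of a critical value of $P$. All but finitely many $t$ are regular, and for these the set $\{|P|=t\}$ consists of finitely many disjoint analytic Jordan curves.

\begin{lemma}[Level curves and ascending paths]\label{l_level}
\begin{enumerate}
\item If $t>M$ is regular, then one of the curves in $\{|P|=t\}$ is a loop.
\item There are a point $\zeta$ with $|P(\zeta)|=M$ and two paths $z(s)$, $1\leq s<\infty$, with
$$z(1)=\zeta,\qquad P(z(s))=sP(\zeta),$$
one tending to $0$ and the other to $\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_t\equiv\{|P|>t\}$, a subset of the Riemann sphere. By the maximum principle, each component of $U_t$ contains a pole. If $t\geq M$, the poles lie in different components, since $|P|$ would have a minimum larger than $M$ on a path joining them in $U_t$.

Suppose that $t$ is regular and the poles lie in different components of $U_t$. Then $\{|P|=t\}$ separates the poles, and hence so does one of its disjoint Jordan curves. This proves part 1. It also shows that $U_t$ is connected for $t<M$, since otherwise a regular value between $t$ and $M$ would give a loop below height $M$.

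Since $P$ is an open map, the closure of $U_t$ is $\{|P|\geq t\}$. Thus $\{|P|\geq M\}$ is a nested intersection of compact connected sets, and is connected. Therefore the closures of the two components of $U_M$ have a common point $\zeta$, and $|P(\zeta)|=M$. In a suitable local coordinate $w$ at $\zeta$ we have $P=P(\zeta)\exp(w^m)$, and $U_M$ consists of the sectors $\Re w^m>0$. Each component contains such a sector, and $P$ maps its bisector into the ray $\{sP(\zeta):s\geq1\}$. Because $P$ is a branched covering, the bisector extends to a lift of the whole ray. The lift stays in the component and ends at its pole.
\end{proof}

\subsection{Barriers}\label{s_barrier}
A \emph{barrier of height $t$} is a compact connected subset of $\mathbb C\setminus\{0\}$ that contains a loop and on which $|P|\leq t$. Necessarily $t\geq M$.

We use Koebe's estimates \cite[Chapter 2]{Du}. If $\Phi$ maps the unit disk conformally onto $\Omega\subset\mathbb C$ and $\Phi(0)=0$, then
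$$\mathrm{dist}(\Phi(w),\partial\Omega)\geq\frac{1-|w|^2}4|\Phi'(w)|,$$
$$\left|\frac{w\Phi'(w)}{\Phi(w)}\right|\geq\frac{1-|w|}{1+|w|},\qquad
|\Phi(w)|\leq\frac{|\Phi'(0)|\,|w|}{(1-|w|)^2}.$$

\begin{lemma}[Barriers]\label{l_barrier}
Let $K$ be a barrier of height $t$, and $z_0\in K$.
\begin{enumerate}
\item If $|P(z_0)|=t$, then $|z_0-\lambda_j|\geq(|z_0|+|\lambda_j|)/(37n^2)$ for all $j$.
\item $|\lambda_{k+1}|/R\leq|z_0|\leq R\,|\lambda_k|$, where $R\equiv(61\,t/M)^2n^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first bound the growth of $P$ away from $K$. Let $r_1$ and $r_2$ be the smallest and largest modulus of a point of $K$. The components of the complement of $K$ in the sphere are simply connected. On those without a pole, $|P|\leq t$. The poles lie in distinct components $\Omega_0$ and $\Omega_\infty$.

Let $\Phi$ map the unit disk conformally onto $\Omega_0$ with $\Phi(0)=0$. Write $z=\Phi(w)$ and $|w|=e^{-G}$. The maximum principle for $w^{n-k}P(\Phi(w))$ gives $|P(z)|\leq te^{nG}$. We have $(1-|w|)^2/(4|w|)=\sinh^2(G/2)\geq G^2/4$. So the first two Koebe estimates give $|z-z_0|\geq|z|G^2/4$, and the third, with $|\Phi'(0)|\leq4r_1$, gives $r_1\geq|z|G^2/4$. The substitution $z\mapsto1/z$ takes care of $\Omega_\infty$. Hence
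\begin{equation}\label{e_growth}
|P(z)|\leq te^{2n\sqrt{\omega}},\qquad
\omega\equiv\begin{cases}\min\{|z-z_0|/|z|,\ r_1/|z|\},&z\in\Omega_0,\\
\min\{|z-z_0|/|z_0|,\ |z|/r_2\},&z\in\Omega_\infty.\end{cases}
\end{equation}

\emph{Part 1.} By (\ref{e_growth}), $|P|\leq e^2t$ on the disk of radius $\rho\equiv|z_0|/(2n^2)$ about $z_0$. Schwarz's lemma gives $|P(z)-P(z_0)|\leq9t|z-z_0|/\rho$ there. Thus every root satisfies $|z_0-\lambda_j|\geq\rho/9=|z_0|/(18n^2)$. Now use $|z_0|+|\lambda_j|\leq2|z_0|+|z_0-\lambda_j|$.

\emph{Part 2.} The bound is continuous in $t$. We may therefore increase $t$ slightly to a regular value, and enlarge $K$ to a component of $\{|P|\leq t\}$. Then $\partial\Omega_0$ and $\partial\Omega_\infty$ are level curves that enclose $0$.

Across $\partial\Omega_\infty$ the modulus $|P|$ increases outwards, so $\arg P$ increases counterclockwise. By the argument principle this curve encloses more than $n-k$ roots. In the same way $\partial\Omega_0$ encloses fewer than $n-k$ roots. Hence $r_2\geq|\lambda_k|$ and $r_1\leq|\lambda_{k+1}|$. If $r_2<Rr_1$, the claim follows.

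Otherwise put $\Lambda\equiv61\,t/M$. The annulus $\mathcal A\equiv\{\Lambda n^2r_1\leq|z|\leq r_2/(\Lambda n^2)\}$ is not empty. By (\ref{e_growth}), $|P|\leq e^2t$ on the circles of radius $n^2r_1$ and $r_2/n^2$. Cauchy's estimates for the Laurent coefficients give
$$|P(z)-c_k|\leq\frac{2e^2t}{\Lambda-1}\leq\frac M4,\qquad z\in\mathcal A.$$
Circles about $0$ in $\mathcal A$ are loops, so $|c_k|\geq3M/4$. Thus $P$ has no zeros in $\mathcal A$, and has winding number zero along these circles. It follows that $n-k$ roots lie inside the inner circle of $\mathcal A$, and $k$ outside the outer circle. So $r_2\leq\Lambda n^2|\lambda_k|$ and $r_1\geq|\lambda_{k+1}|/(\Lambda n^2)$.
\end{proof}

\subsection{The Contour Inequality}\label{s_bound}
Let $P_+(z)\equiv\sum_{m=0}^{k-1}c_mz^{k-m}$ be the part of $P$ with positive powers, and $P_-\equiv P-P_+$. By (\ref{e_b}), $b_j=P_+(\lambda_j)$. The following identity connects the size of $P$ with the conditioning of $c_k$.

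\begin{lemma}[An identity for the sensitivities]\label{l_identity}
The rational function $g\equiv P_+/P$ satisfies $g(0)=0$, $g(\infty)=1$, and
$$g'(z)=-\frac1{P(z)}\sum_{j=1}^n\frac{b_j}{z-\lambda_j}.$$
\end{lemma}

\begin{proof}
The values at $0$ and $\infty$ are immediate. We have
$$-Pg'=P_+\frac{P'}P-P_+'=\frac{P_+P_-'-P_-P_+'}P.$$
The middle expression is regular at $0$, because $P_+(0)=0$. At a root $\lambda$ of multiplicity $\nu$ it has at most a simple pole, with residue $\nu P_+(\lambda)$. The last expression vanishes at $\infty$. Partial fractions give $-Pg'=\sum_jb_j/(z-\lambda_j)$.
\end{proof}

Thus $g$ changes slowly where $|P|$ is much larger than $\kappa_k$. Yet $g$ has to pass from $0$ to $1$ along every path between the poles. This limits the height of the saddle point.

\begin{theorem}[Contour inequality]\label{t_contour}
Let $1\leq k<n$ and $|\lambda_1|\geq\cdots\geq|\lambda_n|>0$. There is a loop $\Gamma$, which is an analytic Jordan curve, such that all $z\in\Gamma$ satisfy
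$$|P(z)|\leq Cn^2\kappa_k,\qquad
\min_j|z-\lambda_j|\geq\frac{|z|}{37n^2},\qquad
\frac{|\lambda_k|}{Cn^6}\leq|z|\leq Cn^6|\lambda_k|.$$
\end{theorem}

\begin{proof}
Suppose first that $|\lambda_k|\geq16n^2|\lambda_{k+1}|$. Let $\Gamma$ be the circle $|z|=|\lambda_k|/(4n)$, and $\Pi\equiv(-1)^k\lambda_1\cdots\lambda_k$. On $\Gamma$,
$$\frac{P(z)}\Pi=\prod_{j\leq k}\left(1-\frac z{\lambda_j}\right)\prod_{j>k}\left(1-\frac{\lambda_j}z\right)$$
differs from $1$ by at most $e^{1/4}-1<1/3$. Since $c_k$ is the mean of $P$ on $\Gamma$, (\ref{e_euler}) gives $|P|\leq2|c_k|\leq2n\kappa_k$. The other two bounds are clear.

Now let $|\lambda_k|<16n^2|\lambda_{k+1}|$. Choose a regular $t$ between $M$ and $2M$, and let $\Gamma$ be the loop from part 1 of Lemma \ref{l_level}. Lemma \ref{l_barrier} gives the last two bounds. It remains to prove $M\leq Cn^2\kappa_k$.

Let $z(s)$ be either path from part 2 of Lemma \ref{l_level}, and define
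$$\ell_j(s)\equiv\log\frac{z(s)-\lambda_j}{\zeta-\lambda_j}$$
continuously, with $\ell_j(1)=0$. We bound the real and imaginary parts of $\ell_j$.

For $s>1$ there is a loop on which $|P|\leq sM$. It meets one of the two paths, at a parameter not exceeding $s$. The loop and the portions of both paths up to parameter $s$ form a barrier of height $sM$, which contains $z(s)$. Since $|P(z(s))|=sM$, Lemma \ref{l_barrier} gives
$$\frac1{37n^2}\leq\frac{|z(s)-\lambda_j|}{|z(s)|+|\lambda_j|}\leq1,\qquad
\frac1{Cn^6s^2}\leq\frac{|z(s)|}{|\lambda_k|}\leq Cn^6s^2.$$
By continuity this holds for $s=1$ too. Hence $|\Re\ell_j(s)|\leq C\log(ns)$.

Every point $z$ of the path satisfies $\Im\bigl[\overline{P(\zeta)}\,p(z)\,\bar z^{\,n-k}\bigr]=0$. On a ray $z=\lambda_j+\rho e^{\ii\theta}$, the left side is a real polynomial in $\rho$ of degree at most $2n-k$. Its coefficient of $\rho^{2n-k}$ is $\Im\bigl[\overline{P(\zeta)}e^{\ii k\theta}\bigr]$, which vanishes for only finitely many directions. The path is injective, so it meets every other such ray fewer than $2n$ times. Hence $|\Im\ell_j(s)|\leq4\pi n$.

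The path is piecewise algebraic, so we may integrate by parts along it:
$$\left|\int\frac{dz}{P(z)(z-\lambda_j)}\right|
=\frac1M\left|\int_1^\infty\frac{d\ell_j(s)}s\right|
=\frac1M\left|\int_1^\infty\frac{\ell_j(s)}{s^2}\,ds\right|\leq\frac{Cn}M.$$
Now integrate the identity in Lemma \ref{l_identity} from $0$ to $\zeta$ along one path, and from $\zeta$ to $\infty$ along the other. This gives
$$1=g(\infty)-g(0)\leq\frac{Cn}M\sum_{j=1}^n|b_j|\leq\frac{Cn^2\kappa_k}M,$$
which is the required bound.
\end{proof}

\section{The Contour Method}\label{s_method}
We state the assumptions in \S\ref{s_ass} and the algorithm in \S\ref{s_alg}. We analyze its three components in \S\S\ref{s_eval}--\ref{s_quad}, and combine them in \S\ref{s_run}.

\subsection{Assumptions for the Error Bounds}\label{s_ass}
\begin{enumerate}
\item The real and imaginary parts of the $\lambda_j$ are binary floating point numbers. No underflow or overflow occurs.
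\item Real arithmetic operations and square roots have relative error at most $u$. Complex operations then have relative error $O(u)$ \cite[\S\S2.2, 3.6]{Hi}. Comparisons and scalings by powers of two are exact, and $\pi$ is available to working precision.
\item An operation on integers of $O(\log n)$ bits counts as one operation. So does locating a floating point number in a dyadic grid indexed by such integers.
\item With $L\equiv\lceil\log_2(1/u)\rceil$ and a sufficiently large absolute constant $C_0$,
$$\eta\equiv C_0n^{7/2}L^3u\leq1.$$
In particular $\log_2n\leq L$.
\end{enumerate}
For $|z|=O(n)$, a Taylor polynomial with scaling and squaring yields $e^z$ in $O(L)$ operations with relative error $O((1+|z|)u)$. All long sums are computed by pairwise summation.

\subsection{The Algorithm}\label{s_alg}
Zero roots affect neither $c_k$ nor $\kappa_k$, so we remove them and reduce $n$. If now $k>n$, then $c_k=0$. If $k=n$, then $c_k$ is a product, which is computed with error $O(nu)|c_n|=O(nu)\kappa_n$. So let $1\leq k<n$, and number the roots as in \S\ref{s_contour}.

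Sort the computed moduli, and scale all roots by a power of two so that $1/2\leq|\lambda_k|\leq2$. The scaling is undone exactly at the end. Fix a power of two $D=O(n^6)$ so large that the loop $\Gamma$ of Theorem \ref{t_contour} lies in $\{1/D\leq|z|\leq D/2\}$. Let $\epsilon$ be the largest power of two below $10^{-5}n^{-3}$, and $\delta\equiv\epsilon/(2D)$. Define
$$f(z)\equiv\frac{P(z)}z,\qquad H(z)\equiv\frac n{|z|^2}+\sum_{j=1}^n\frac1{|z-\lambda_j|^2}.$$
We view $H$ as a sum over $2n$ \emph{charges}, namely the roots and $n$ copies of the origin. Differentiation and the Cauchy--Schwarz inequality give
\begin{equation}\label{e_H}
|f'/f|\leq\sqrt{2nH},\qquad|(\log f)''|\leq H,\qquad|(\log P)''|\leq H.
\end{equation}

Algorithm 1 builds squares on which $\log P$ is nearly affine, and integrates along their sides. It uses an approximation $\hat H$ to $H$ from Lemma \ref{l_eval} below. If that lemma reports a nearby charge instead, the test in line 3 is taken to fail.

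\begin{algorithm}
\caption{The contour method}
\begin{algorithmic}[1]
\REQUIRE Nonzero, scaled roots $\lambda_1,\ldots,\lambda_n$, index $k<n$
\ENSURE Approximation $\hat c_k$ to $c_k$, and a number $\tau$
\STATE Start with the square $[-D,D]^2$.
\WHILE{there is an unprocessed square $Q$, with center $z_Q$ and side $s$}
\STATE If $s^2\hat H(z_Q)\leq1/2000$, accept $Q$.
\STATE Otherwise reject $Q$. Split it into four squares if $s>\epsilon\max\{|z_Q|,1/D\}$, and discard it if not.
\ENDWHILE
\STATE Form the plane graph $\mathcal G$ whose vertices are the corners of the accepted squares, and whose edges are the segments into which the vertices cut their sides.
\STATE Give each vertex $v$ the computed value of $|P(v)|$ as its weight.
\STATE Find the smallest $\tau$ such that $\mathcal G$ has a simple cycle around $0$ whose vertices have weight at most $\tau$. Orient this cycle counterclockwise.
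\STATE Integrate $f$ over its edges by Lemma \ref{l_edge}. Let $\hat c_k$ be the sum divided by $2\pi\ii$.
\end{algorithmic}
\end{algorithm}

By the splitting rule, every square $Q$ that occurs satisfies
\begin{equation}\label{e_side}
s>\delta,\qquad|z|\leq4s/\epsilon\quad\mbox{for }z\in Q.
\end{equation}
Its corners and center are therefore $s/2$ times Gaussian integers of size $O(n^3)$, and are exact floating point numbers. All geometric steps can be done with integers of $O(\log n)$ bits.

\subsection{Evaluating the Integrand}\label{s_eval}

\begin{lemma}[Fast evaluation]\label{l_eval}
After $O(nL^2)$ operations of preprocessing, $O(L^2)$ operations suffice for each floating point number $z$ with $|z|\leq2D$ either to report a charge within distance $\delta$ of $z$, or to compute
\begin{enumerate}
\item $\hat H(z)$ with $H(z)/5\leq\hat H(z)\leq5H(z)$,
\item $f(z)$ with relative error $O(nLu)$,
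\item $f'(z)/f(z)$ with absolute error $O\bigl(Lu\sqrt{nH(z)}\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sort the roots in $[-4D,4D]^2$ into its dyadic subsquares, on all $O(\log n)$ levels down to side $\delta/8$. For each nonempty subsquare choose one of its roots $a$, and store the sums $S_m\equiv\sum(\lambda-a)^m$ over its roots, $0\leq m\leq L$.

Given $z\neq0$, descend from the top. A nonempty subsquare of side $s$ becomes a \emph{group} if the computed value of $|z-a|$ is at least $4s$. Otherwise it is opened, and its children are examined. An opened subsquare has $|z-a|\leq5s$, so only $O(1)$ are opened on each level. If one is opened on the last level, or if $z=0$, report a charge. Otherwise there are $O(\log n)$ groups, and in each $|\lambda-a|\leq|z-a|/2$.

A group with $\nu=S_0$ roots contributes $\nu/|z-a|^2$ to $H$, up to a factor of four. Moreover,
$$\prod(z-\lambda)=(z-a)^\nu\exp\Bigl(-\sum_{m\geq1}\frac{S_m}{m(z-a)^m}\Bigr),\qquad
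\sum\frac1{z-\lambda}=\sum_{m\geq0}\frac{S_m}{(z-a)^{m+1}}.$$
The quotient $S_m/(z-a)^m$ has modulus at most $\nu2^{-m}$, and for $m\leq L$ it is computed with error $O(Lu)\nu2^{-m}$. Truncate both series at $m=L$. The first then has modulus at most $\nu$ and error $O(\nu Lu)$. With repeated squaring for $(z-a)^\nu$, the product has relative error $O(\nu Lu)$. The second series has error $O(\nu Lu/|z-a|)$.

The roots outside $[-4D,4D]^2$ satisfy $|z/\lambda|\leq1/2$ and form one more group. For them we store $\prod(-\lambda)$, $\sum|\lambda|^{-2}$ and $T_m\equiv\sum\lambda^{-m}$, $1\leq m\leq L$. The same estimates apply to
$$\prod(z-\lambda)=\prod(-\lambda)\,\exp\Bigl(-\sum_{m\geq1}\frac{T_mz^m}m\Bigr),\qquad
\sum\frac1{z-\lambda}=-\sum_{m\geq1}T_mz^{m-1}.$$

Finally combine the groups with the contribution of the origin. The relative errors in $f$ add up to $O(nLu)$. The error in $f'/f$ is $O(Lu)$ times the sum of the reciprocal distances from $z$ to the charges, and this sum is at most $\sqrt{2nH(z)}$. Each group costs $O(L)$ operations.
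\end{proof}

It follows that a rejected square has $s^2H(z_Q)\geq10^{-4}$, and an accepted square has $s^2H(z_Q)\leq1/400$. In the latter case all charges are at distance at least $20s$ from $z_Q$. With (\ref{e_H}), on the disk $|z-z_Q|\leq10s$ around an accepted square,
\begin{equation}\label{e_accept}
H(z)\leq\frac1{100s^2},\qquad|z|\geq10\sqrt n\,s,\qquad\left|\frac{f'(z)}{f(z)}\right|\leq\frac{\sqrt n}s.
\end{equation}
In particular no charge is reported at points of this disk, and the vertex weights are correct to within a factor of two.

\subsection{Finding the Contour}\label{s_find}

\begin{lemma}[Size of the graph and height of the cycle]\label{l_graph}
The graph $\mathcal G$ has $N=O(nL^2)$ edges. The cycle in line 8 of Algorithm 1 exists, and $\tau\leq Cn^2\kappa_k$. Lines 1--8 take $O(nL^4)$ operations.
\end{lemma}

\begin{proof}
A rejected square satisfies $\sum_a\min\{1,s^2/|z_Q-a|^2\}\geq10^{-4}$, where $a$ runs over the charges. Fix $a$ and $s$. Only $O(m+1)$ dyadic squares of side $s$ have their center at a distance between $ms$ and $(m+1)s$ from $a$, and $O(D/s)$ values of $m$ occur in $[-D,D]^2$. So the term for $a$, summed over all these squares, is $O(\log n)$. Hence $O(n\log n)$ squares are rejected on each of the $O(\log n)$ levels, and $O(nL^2)$ squares occur in all. Vertices have degree at most four, so $N=O(nL^2)$.

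Next we show that no discarded square $Q$ meets the loop $\Gamma$ of Theorem \ref{t_contour}. If $z\in Q\cap\Gamma$, then $s\leq\epsilon(|z|+s)$, so $s\leq2\epsilon|z|$. All charges are then at distance at least $|z|/(74n^2)$ from $z_Q$, and
$$s^2H(z_Q)\leq8\cdot74^2\,\epsilon^2n^5<10^{-4}.$$
Thus $Q$ would have been accepted.

So $\Gamma$ is covered by accepted squares, none of which contains $0$. As $\Gamma$ is an analytic Jordan curve, their sides cut it into finitely many arcs. Each arc lies in an accepted square $Q$ and has its endpoints on $\partial Q$. Let $t\equiv\max_\Gamma|P|$. By (\ref{e_H}) and (\ref{e_accept}), $\log|P|$ differs on $Q$ by less than $1$ from a real affine function $\ell$. The endpoints of the arc lie in $\partial Q\cap\{\ell\leq\log t+1\}$. This set is connected, because $Q$ is convex. Replace the arc by an arc in this set with the same endpoints. The winding number about $0$ does not change, since $0\notin Q$.

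The result is a loop in $\mathcal G$ on which $|P|\leq e^2t$. After backtracking is removed it is a closed walk, which decomposes into simple cycles. One of these winds around $0$. Hence $\tau\leq2e^2t\leq Cn^2\kappa_k$.

The tests and weights cost $O(nL^4)$ operations by Lemma \ref{l_eval}, and the edges are found by sorting the vertices. To find $\tau$, bisect on the sorted weights. For a given threshold, label each oriented edge with its signed crossing of a fixed ray from $0$ that misses the vertices. A spanning forest of the subgraph below the threshold yields, in linear time, a fundamental cycle with nonzero label sum if any cycle has one. Such a cycle is simple and winds around $0$.
\end{proof}

\subsection{Integrating over an Edge}\label{s_quad}
The integrand may oscillate rapidly along an edge, but only through an exponential factor, which can be integrated in closed form.

\begin{lemma}[Error bound for one edge]\label{l_edge}
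Let $[v,v+\sigma]$ be an edge of $\mathcal G$, and $W\equiv\max\{|P(v)|,|P(v+\sigma)|\}$. Then $|P|\leq CW$ on the edge, and $\int_v^{v+\sigma}f(z)\,dz$ can be computed in $O(L^3)$ operations with error $O(\sqrt n\,Lu)\,W$.
\end{lemma}

\begin{proof}
Let the edge lie on an accepted square of side $s$, so that $|\sigma|\leq s\leq|v|/(10\sqrt n)$. By (\ref{e_side}), both endpoints are Gaussian integer multiples of a power of two of size at least $\epsilon|v|/8$. Hence $\sigma$ is an exact floating point number.

Let $\alpha$ be the computed value of $\sigma f'(v)/f(v)$. Its error is $O(\sqrt n\,Lu)\leq1/100$, and $|\alpha|=O(\sqrt n)$. Define $h(x)\equiv f(v+\sigma x)e^{-\alpha x}$, so that
$$\int_v^{v+\sigma}f(z)\,dz=\sigma\int_0^1e^{\alpha x}h(x)\,dx.$$
For complex $x$ with $|x|\leq4$, (\ref{e_H}) and (\ref{e_accept}) give $|\log(h(x)/f(v))|\leq4/100+16/200$. Thus $1/2\leq|h(x)/f(v)|\leq2$. With $\Theta\equiv\max\{1,|e^\alpha|\}$, the case $x=1$ implies
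\begin{equation}\label{e_W}
|v|\,|f(v)|\,\Theta\leq4W.
\end{equation}
It follows that $|P|\leq CW$ on the edge.

\emph{The rule.} Interpolate $h$ at $x_l\equiv2e^{2\pi\ii l/L}$, $0\leq l<L$, by a polynomial $\sum_{m<L}q_mx^m$, and return $\sigma\sum_{m<L}q_m\mu_m$. Here
$$q_m=\frac1L\sum_lh(x_l)x_l^{-m},\qquad\mu_m\equiv\int_0^1x^me^{\alpha x}\,dx,$$
so that $|q_m|\leq2^{1-m}|f(v)|$ and $|\mu_m|\leq\Theta$. The $m$th Taylor coefficient of $h$ is at most $2|f(v)|4^{-m}$, and the interpolant of $x^m$ is at most $2^m$ on $[0,1]$. Hence the interpolation error on $[0,1]$ is at most
$$2|f(v)|\sum_{m\geq L}4^{-m}(1+2^m)=O(u)\,|f(v)|.$$

\emph{Errors in $q_m$.} Put $\xi\equiv\sqrt n\,Lu\,|v|/s$. By (\ref{e_side}) and (\ref{e_accept}), $nLu\leq\xi=O(n^{7/2}Lu)$, so $\xi$ is small. The node $v+\sigma x_l$ is computed with error $O(u|v|)\leq s$. The computed node therefore lies in the disk where (\ref{e_accept}) holds, and has modulus at most $2D$. By (\ref{e_accept}), its error changes $f$ by a relative amount $O(\xi)$. The evaluation of $f$ adds $O(nLu)$, the factor $e^{-\alpha x_l}$ adds $O(\sqrt n\,u)$, and the remaining operations add $O(Lu)$ to each term. So $q_m$ has error $O(\xi)2^{-m}|f(v)|$.

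\emph{Errors in $\mu_m$.} Integration by parts gives $\alpha\mu_0=e^\alpha-1$, and $\alpha\mu_m+m\mu_{m-1}=e^\alpha$ for $m\geq1$. If $|\alpha|\geq1$, solve these equations upwards for the required $\mu_m$ with $m\leq|\alpha|$. If any moments remain, then $|\alpha|<L$, and we solve downwards for them, starting from the value $0$ in place of $\mu_{3L}$.

An upward step multiplies earlier errors by $m/|\alpha|$, and a downward step by $|\alpha|/m$. Both factors are at most $1+O(u)$, allowing for rounding in $|\alpha|$. Each step commits a new error $O(u\Theta)$, including the effect of the error in $e^\alpha$. The starting error is at most $\Theta$ and is at least halved in each of the first $L$ downward steps. So $\mu_m$ has error $O(Lu\Theta)$ for $m<L$.

Altogether the error is $O(\xi)\,|\sigma|\,|f(v)|\,\Theta$. By $|\sigma|\leq s$ and (\ref{e_W}) this is $O(\sqrt n\,Lu)W$. The cost is dominated by the $L$ evaluations of $f$.
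\end{proof}

\subsection{Running Error Bound}\label{s_run}
The number $\tau$ from Algorithm 1 bounds the error, and also estimates the condition number.

\begin{theorem}[Running error bound]\label{t_run}
Under the assumptions in \S\ref{s_ass}, Algorithm 1 takes $O(nL^5)$ operations, and
$$|\hat c_k-c_k|\leq Cn^{3/2}L^3u\,\tau,\qquad\frac{\kappa_k}{CnL^2}\leq\tau\leq Cn^2\kappa_k.$$
\end{theorem}

\begin{proof}
The operation count and the upper bound on $\tau$ follow from Lemmas \ref{l_eval}--\ref{l_edge}. By (\ref{e_cauchy}) the exact edge integrals add up to $2\pi\ii\,c_k$. There are at most $N=O(nL^2)$ of them, and $W\leq2\tau$ for each. So each has modulus $O(\tau)$ and error $O(\sqrt n\,Lu\tau)$. Pairwise summation and the final division add $O(NLu\tau)$. This gives the error bound.

Differentiating (\ref{e_cauchy}) with respect to $\lambda_j$ gives, on the computed cycle,
$$b_j=\frac1{2\pi\ii}\oint P(z)\left(\frac1{z-\lambda_j}-\frac1z\right)dz.$$
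By (\ref{e_accept}) and Lemma \ref{l_edge}, each edge contributes $O(\tau)$. Hence $\kappa_k\leq CN\tau$.
\end{proof}

\section{Overall Error Bounds}\label{s_overall}
We state the bounds for the second stage in \S\ref{s_roots}, and for both stages in \S\ref{s_mat}. The \emph{contour method} is Algorithm 1 together with the reductions at the start of \S\ref{s_alg}.

\subsection{Coefficients from Roots}\label{s_roots}

\begin{theorem}[Backward stability for roots]\label{t_roots}
Let the assumptions in \S\ref{s_ass} hold, with $\eta=C_0n^{7/2}L^3u\leq1$. For all complex floating point numbers $\lambda_1,\ldots,\lambda_n$ and $1\leq k\leq n$, the contour method computes in $O(nL^5)$ operations a number $\hat c_k$ with
$$|\hat c_k-c_k|\leq\eta\,\kappa_k.$$
Moreover $\hat c_k$ is the exact $k$th coefficient after one root $\lambda_j$ is replaced by $\lambda_j(1+\theta)$, where $\theta\in\mathbb C$ and $|\theta|\leq\eta$.
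\end{theorem}

\begin{proof}
The trivial cases were treated in \S\ref{s_alg}. Scaling multiplies $c_k$, $\hat c_k$ and $\kappa_k$ by the same factor. Now apply Theorem \ref{t_run} and part 1 of Lemma \ref{l_back}.
\end{proof}

Since $c_k=(-1)^ke_k(\lambda_1,\ldots,\lambda_n)$, this is also a componentwise backward stable method for any elementary symmetric function of $n$ complex numbers. The roots may be multiple, clustered, or of widely different magnitudes.

\subsection{Coefficients from Matrices}\label{s_mat}
The first stage has to return the exact eigenvalues of a matrix $A+E_0$ close to $A$. When it converges, the QR algorithm does so with $\|E_0\|_2$ a modest multiple of $u\|A\|_2$, where the multiple depends on $n$ and the number of iterations \cite[\S7.5.6]{GVL}.

\begin{theorem}[Backward stability for matrices]\label{t_matrix}
Let $A$ be a real or complex $n\times n$ matrix. Let $\lambda_1,\ldots,\lambda_n$ be the exact eigenvalues of $A+E_0$, and let the assumptions in \S\ref{s_ass} hold. Then the contour method computes $\hat c_1,\ldots,\hat c_n$ from these eigenvalues in $O(n^2L^5)$ operations, and for every $k$ there is a matrix $E_k$ with
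$$\hat c_k=c_k(A+E_k),\qquad\|E_k\|_2\leq\|E_0\|_2+\eta\,\|A+E_0\|_2.$$
If $A$ and $E_0$ are real, Hermitian, or both, and $\hat c_k$ is replaced by its real part, then $E_k$ can be chosen likewise.
\end{theorem}

\begin{proof}
Apply Theorem \ref{t_roots} and part 2 of Lemma \ref{l_back} with $X=A+E_0$, and set $E_k\equiv E_0+F$. In the real and Hermitian cases $c_k(X)$ is real, so taking the real part does not increase the error.
\end{proof}

Theorem \ref{t_matrix} shows that ill conditioned eigenvalues, which are the objection to \texttt{poly} in \cite[\S2.4]{RI}, are not in themselves an obstacle. To first order, the error in $\hat c_k$ is at most $n\|B\|_2\|E_k\|_2$, where $B$ is the matrix in the proof of Lemma \ref{l_back} for $X=A$. For the Forsythe matrix in \cite[\S7.1]{RI} we have $B=A^{k-1}$ and $\|B\|_2\leq1$, although the eigenvalues are very sensitive.

\section{Orderings and Circles Do Not Suffice}\label{s_example}
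One might hope to obtain Theorem \ref{t_roots} more simply, from a good ordering of the roots or a good radius for each $k$. A single example rules out both. Let $d$ be even, $n=8d$, and
\begin{equation}\label{e_example}
p(z)=z^{7d}(z+1)^d+(z-1)^d.
\end{equation}
Let $\mathcal J$ be the set of integers from $7d/2$ to $9d/2$. It is invariant under $k\mapsto n-k$.

\begin{theorem}[Exponential instability]\label{t_lower}
Take the roots of (\ref{e_example}) as exact data, and let $\gamma\equiv(6/5)^d/(d+1)^2$.
\begin{enumerate}
\item For every ordering of the roots there are $k\in\mathcal J$ and rounding errors of relative size at most $u$ for which the Summation Algorithm computes $c_k$ with an error of at least $\gamma u\kappa_k$.
\item Let $k\in\mathcal J$, $r>0$, $m>n$, and $z_\nu\equiv re^{2\pi\ii\nu/m}$. Complex relative errors of size $u$ in the values $p(z_\nu)$ can change the sum $c_k=\frac1m\sum_{\nu=1}^mp(z_\nu)z_\nu^{k-n}$ by at least $\gamma u\kappa_k$.
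\end{enumerate}
\end{theorem}

\begin{proof}
We first bound $\kappa_k$. Let $\lambda$ be a root, and $\rho\equiv\max\{|\lambda|,1/|\lambda|\}$. From $|\lambda|^7=|\lambda-1|/|\lambda+1|$ we get $\rho^7(\rho-1)\leq\rho+1$. Since $(4/3)^7>7$, this forces $\rho<4/3$. For $l\equiv n-k\in\mathcal J$ we have $P_+(z)=z^{7d-l}(z+1)^d$ and $P_-(z)=z^{-l}(z-1)^d$. These have equal moduli at $\lambda$, and $-2d\leq7d-2l\leq0$. Therefore
$$|P_+(\lambda)|^2=|\lambda|^{7d-2l}\,|\lambda^2-1|^d\leq(\rho^2+1)^d,$$
and $\kappa_k\leq(5/3)^d$.

The coefficients of $z^{d/2}$ and $z^{n-d/2}$ in $p$ have modulus $\beta\equiv\binom d{d/2}\geq2^d/(d+1)$. It suffices to produce errors of size $u\beta/(d+1)$.

\emph{Part 1.} Write $p=\varphi\psi$, where $\varphi=\sum_a\varphi_az^a$ is the product of the first $4d$ factors, and $\psi=\sum_b\psi_bz^b$ is the product of the other $4d$. Each of the two large coefficients of $p$ is a sum of $d/2+1$ products. So there are indices with
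$$a+b=d/2,\qquad a'+b'=8d-d/2,\qquad|\varphi_a\psi_b|,\ |\varphi_{a'}\psi_{b'}|\geq\beta/(d+1).$$
Here $a$ and $b$ lie between $0$ and $d/2$, while $a'$ and $b'$ lie between $7d/2$ and $4d$. Thus $a+b'$ and $a'+b$ belong to $\mathcal J$. Since $(\varphi_a\psi_{b'})(\varphi_{a'}\psi_b)=(\varphi_a\psi_b)(\varphi_{a'}\psi_{b'})$, one of the two mixed products, say $\varphi_x\psi_y$, has modulus at least $\beta/(d+1)$.

The algorithm holds $\varphi$ after step $4d$, and the remaining steps multiply it by $\psi$. If $x<4d$, let step $4d$ commit a relative error $u$ in $\varphi_x$, and let all other operations be exact. The error in the coefficient of $z^{x+y}$ is $u\varphi_x\psi_y$.

If $x=4d$, then $\varphi_x=1$ is not rounded. Let step $4d$ commit a relative error $u$ in all other coefficients instead. The output is $(1+u)p-uz^{4d}\psi$. The coefficient of $z^{x+y}$ in $p$ is zero, so its error is $-u\psi_y$.

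\emph{Part 2.} With suitable phases, the errors change the sum by $u$ times the mean of the $|P(z_\nu)|$. By discrete Fourier inversion, this mean is at least $r^{a-l}$ times the modulus of the coefficient of $z^a$ in $p$, for every $a$. Take $a=d/2$ if $r\leq1$, and $a=n-d/2$ otherwise. The mean is then at least $\beta$.
\end{proof}

The errors in this proof are linear in $u$ and their lower bounds are continuous in the roots. With $\gamma$ halved, the theorem therefore persists for roots rounded to floating point numbers, once $u$ is small enough. It concerns worst case rounding errors in the standard model, and does not predict the errors on a particular machine.

For $A=\mathrm{diag}(\lambda_1,\ldots,\lambda_n)$ the bound $\rho<4/3$ gives $\|A\|_2\|B\|_2\leq(16/9)\kappa_k$. So the errors are also exponentially larger than normwise perturbations of the matrix can explain to first order. On the same data, the error of the contour method is at most $C_0n^{7/2}L^3\,u\kappa_k$.

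\end{document}
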